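\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}

\title{Exact Conditions for Identifiable Factorization of World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A world model is easier to use and to interpret when its latent state is sorted by controllability and by relevance to reward. Liu et al.\ (2023) state that the four resulting blocks are identifiable under a smooth invertible observation map and a Jacobian condition. We show that this fails as stated, and we replace it by an exact result. Assuming that the reward-relevant and the controllable blocks contain no redundant direction, we list all equivalent models of minimal size. The two controllable blocks are always identifiable. An uncontrollable block is identifiable if and only if its transition laws have no continuous symmetry. No Jacobian condition is needed, and two actions generically suffice in every dimension. We then remove invertibility, allowing a large class of unknown noisy channels; for additive noise on a circle with monotone spectrum, our condition is also necessary. Finally, we treat instantaneous causal effects, which Liu et al.\ left open. Under explicit variability conditions, each of the 144 possible graphs between the blocks is identifiable, and we determine exactly which unions of blocks are.
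\end{abstract}

\section{Introduction}

People learning a task soon find out which parts of a scene respond to them and which parts matter for success. They manage this although their senses are noisy and many things change at once. A reinforcement learning (RL) agent faces the same sorting problem.

World models \cite{ha,dreamer} compress observations into a latent state with its own dynamics, and several methods divide that state into parts \cite{tia,denoised,asr}. The IFactor framework of Liu et al.\ \cite{ifactor} uses four blocks, according to whether a variable is directly moved by the action and whether it affects the reward. Their main theorem says that each block is determined by the data up to an invertible map.

This paper studies two questions: 1) Exactly when are the four blocks determined by the data? 2) What remains true if observations are not invertible, or if blocks affect one another within a time step? Later work has given sufficient conditions for related goals. These include separating state from noise \cite{cao}, recovering linear controlled dynamics \cite{controlled}, and recovering the roles of latent coordinates \cite{roles}. To our knowledge, no necessary and sufficient condition is known for the four blocks. Guarantees for world models with noisy observations rest on injectivity of conditional operators \cite{tcwm}, which we will see is not enough. Instantaneous effects are listed as an open problem in \cite{ifactor}.

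In this paper, we address both questions. Theorem~\ref{thm:main} describes the whole ambiguity of the factorization and gives a necessary and sufficient condition for it to vanish. It covers continuous invertible observations and unknown noisy channels, and it identifies the block dimensions too. Theorem~\ref{thm:noise} shows that its condition on the noise is sharp. Theorem~\ref{thm:inst} allows an unknown instantaneous graph and finds all identifiable unions of blocks. For nonlinear dynamics with additive Gaussian noise, our criterion reduces to the dimensions of four linear spans (Section~\ref{sec:ex}).

\section{The Four Categories and Their Invariants}\label{sec:model}

We number the four categories of \cite{ifactor} as follows:
\begin{itemize}
\item Type 1: $s^1=s^{ar}$, controllable and reward-relevant.
\item Type 2: $s^2=s^{\bar ar}$, uncontrollable and reward-relevant.
\item Type 3: $s^3=s^{a\bar r}$, controllable and reward-irrelevant.
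\item Type 4: $s^4=s^{\bar a\bar r}$, uncontrollable and reward-irrelevant.
\end{itemize}
Block $i$ takes values in a connected smooth manifold $S^i$ without boundary, of dimension $d_i$; the main case is $\R^{d_i}$. The true model has every $d_i\ge1$. Put $S=\prod_iS^i$ and $s^J=(s^i)_{i\in J}\in S^J$. We write $s^r=(s^1,s^2)\in S^r$, $d_r=d_1+d_2$ and $d_a=d_1+d_3$. The index $c$ always lies in $\{1,3\}$, and $u$ in $\{2,4\}$.

A \emph{model} $M$ has an initial law and a transition density for the next state $x$,
\begin{equation}\label{eq:model}
p(x\mid s,a)=p_1(x^1\mid s^r,a)\,p_2(x^2\mid s^r)\,p_3(x^3\mid s,a)\,p_4(x^4\mid s).
\end{equation}
The factors are positive, jointly continuous densities with respect to smooth volume measures. Actions lie in a Borel subset of a Euclidean space, possibly finite. Given $s_t$, an observation $o_t\sim O(\cdot\mid s_t)$ and a real reward $r_t\sim\rho(\cdot\mid s^r_t)$ are drawn independently. Both kernels are weakly continuous, and the observation space $\Omega$ is a locally compact separable metric space. We write $P_a\phi(s)=\int\phi(x)p(x\mid s,a)\,dx$.

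Three objects will govern identifiability.
\begin{itemize}
\item The \emph{reward predictions} form the smallest algebra of functions that is closed under every $P_a$ and contains $s\mapsto\int\chi\,d\rho(\cdot\mid s^r)$ for all bounded continuous $\chi$. They depend only on $s^r$. This is the usual bisimulation construction \cite{givan}.
\item The \emph{action ratios} of block $c$ are the functions $p_c(\cdot\mid s,a)/p_c(\cdot\mid s,a')$. The \emph{state ratios} of block $u$ are the functions $p_u(\cdot\mid s)/p_u(\cdot\mid s')$.
\item The \emph{symmetry group} $\Gamma_u$ consists of the homeomorphisms of $S^u$ that preserve every law $p_u(\cdot\mid s)$.
\end{itemize}

\begin{definition}
A family of functions is \emph{light} if there is no nonconstant path along which all of them are constant. Block $u$ is \emph{rigid} if every continuous family $(\tau_\lambda)_{\lambda\in[0,1]}$ in $\Gamma_u$ with $\tau_0=\mathrm{id}$ is constant.
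\end{definition}

Continuity of a family means joint continuity in the parameter and the point. A family of functions is light if it separates points, if its joint level sets are countable, or if its gradients span at every point. Rigidity is weaker than lightness of the state ratios.

\begin{proposition}\label{prop:rigid}
Block $u$ is rigid if its state ratios are light. It is also rigid if $S^u=\R$, whatever its dynamics.
\end{proposition}

The next proposition shows that these properties are typical, even with only two actions.

\begin{proposition}\label{prop:generic}
Suppose that there are at least two actions, that each $p_i$ is $C^1$ in $x^i$, and that $\rho$ has a positive continuous density which is $C^1$ in $s^r$. Then $M$ belongs to a finite-dimensional family of exponential tilts in which, for Lebesgue-almost every parameter, the following holds. The reward predictions separate the points of $S^r$, the action ratios those of each $S^c$, and the state ratios those of each $S^u$.
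\end{proposition}

\section{Identifiability Theory}\label{sec:theory}

Two models are \emph{equivalent} if they give the same law to $(o_t,r_t)_{t\ge0}$ under every fixed action sequence. Their state spaces may differ, and hats refer to the second model.

\begin{definition}[Blockwise identifiability]
A \emph{matching} from $M$ to $\hat M$ is a homeomorphism $h:S\to\hat S$ that carries the initial law to the initial law and satisfies, for all $s$ and $a$,
\[
h_*p(\cdot\mid s,a)=\hat p(\cdot\mid h(s),a),\qquad O(\cdot\mid s)=\hat O(\cdot\mid h(s)),\qquad \rho(\cdot\mid s^r)=\hat\rho(\cdot\mid h(s)^r).
\]
The variable $s^J$ is \emph{identifiable} in a class of models if every equivalent model in the class has a matching with $h(s)^J=h_J(s^J)$ for some homeomorphism $h_J:S^J\to\hat S^J$.
\end{definition}

Theorem 1 of \cite{ifactor} concerns the map $f=(f_1,f_2)$, where $o_t=f_1(s_t)$ and the discounted return is $R_t=f_2(s^r_t,\eta_t)$. Its assumption A1 is that $f$ is a diffeomorphism. Its assumption A2 has two parts. First, the values of each row of the Jacobian $J_f$ span the coordinate subspace given by that row's support. Second, multiplying those values by some matrix with the support of $J_{\hat f}^{-1}J_f$ gives vectors supported within the same row of $J_{\hat f}$.\footnote{The printed statement has a different row index in the second part. We use the index that appears in the proof there.} The last step of the proof infers the identifiability of a block from that of its complement, and this inference is not valid.

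\begin{proposition}\label{prop:false}
There are two equivalent smooth models of the form \eqref{eq:model}, with the same block dimensions and satisfying A1 and A2, for which $\hat s^{\bar a\bar r}$ is not a function of $s^{\bar a\bar r}$.
\end{proposition}

\paragraph{Notations.} For noisy observations, fix a law for $a_0$ and let $\mu$ be the law of $s_1$. For bounded Borel $w$, and for $v$ continuous with compact support, define the backward and forward predictions
\[
b_w(s)=\E[w(o_0,a_0)\mid s_1=s],\qquad g_{a,v}(s)=\E[v(o_2)\mid s_1=s,\ a_1=a].
\]
Let $C_0(S)$ be the space of continuous functions vanishing at infinity. We use three conditions.
\begin{itemize}
\item[N1.] The $g_{a,v}$ belong to $C_0(S)$ and span a dense subspace of it.
\item[N2.] The $b_w$ have smooth versions, and these separate the points of $S$.
\item[N3.] There is a finite measure $\nu$ of full support on $S$ such that, for each $\psi\in C_c^\infty(S)$, some constant $C_\psi$ satisfies
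\[
\Big|\int\phi\psi\,d\nu\Big|\le C_\psi\,\big\|\E[\phi(s_1)\mid o_1]\big\|_{L^\infty}\quad\text{for all bounded continuous }\phi.
\]
\end{itemize}

\begin{theorem}\label{thm:main}
Let $M$ be a model of the form \eqref{eq:model}, and assume the following.
\begin{itemize}
\item[B1.] One of two cases holds.
\begin{itemize}
\item[(I)] $o_t=f_1(s_t)$, where $f_1$ is a homeomorphism onto its image. A \emph{competitor} is any equivalent model of this kind with the same image.
\item[(N)] $M$ satisfies N1--N3. A \emph{competitor} is any equivalent model satisfying N1 and N2.
\end{itemize}
\item[B2.] The reward predictions are light on $S^r$.
\item[B3.] For $c=1,3$, the action ratios of block $c$ are light on $S^c$.
\end{itemize}
Then:
\begin{enumerate}
\item Every competitor has a unique matching and satisfies $\hat d_r\ge d_r$. If $\hat d_r=d_r$, then $\hat d_a\ge d_a$. Call the competitor \emph{minimal} if both are equalities.
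\item Up to a separate homeomorphism of each block, the matchings to minimal competitors are exactly the maps
\begin{equation}\label{eq:twist}
s\longmapsto\big(s^1,\ \tau_{s^1}(s^2),\ s^3,\ \sigma_{s^1,s^2,s^3}(s^4)\big),
\end{equation}
where $\tau$ and $\sigma$ are continuous families in $\Gamma_2$ and $\Gamma_4$.
\item Among minimal competitors, $s^{ar}$, $s^{a\bar r}$ and $s^r$ are identifiable. Each of $s^{\bar ar}$ and $s^{\bar a\bar r}$ is identifiable if and only if it is rigid. In case (N) both are rigid, so all four blocks are identifiable.
\end{enumerate}
\end{theorem}

Case (I) is the invertible setting, without differentiability and without A2. Assumptions B2 and B3 say that $s^r$ has no direction invisible to the reward, and that a controllable block has no direction untouched by the action. They are coordinate-free forms of the minimality in Propositions 1 and 2 of \cite{ifactor}, and are stronger than the mere presence of edges. They concern the true model only. Neither can be dropped, because an independent coordinate that plays no role in its block can be moved to another block. By Propositions~\ref{prop:rigid} and~\ref{prop:generic}, all four blocks are generically identifiable in case (I).

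In case (N) the channel is unknown, and the state need not be a function of the observations. Condition N3 replaces exact decoding by a weak form of unbiased estimation.

\begin{proposition}\label{prop:channels}
N3 holds if every $\psi\in C_c^\infty(S)$ has a bounded Borel $\tilde\psi$ with $\E[\tilde\psi(o_t)\mid s_t]=\psi(s_t)$. It holds in each of the following situations.
\begin{itemize}
\item[(a)] $o_t=f_1(s_t)+\varepsilon_t$, where $f_1$ is a smooth proper embedding into $\R^D$ and the independent noise satisfies $|\E e^{i\langle\omega,\varepsilon_t\rangle}|\ge C^{-1}(1+|\omega|)^{-k}$ for some $C,k$. Laplace pixel noise is an example.
\item[(b)] Some Borel decoder returns the exact state with probability at least $\pi>1/2$ at every state. The corruption is otherwise arbitrary and may depend on the state.
\item[(c)] $S$ is compact and $o_t=f_1(s_t)+\varepsilon_t$, where $f_1$ is continuous, injective and of constant norm, and the noise is isotropic Gaussian.
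\end{itemize}
\end{proposition}

One might hope that injectivity of the channel could replace N3. The next theorem shows that the polynomial bound in (a) is a true threshold. Let $\T=\R/\mathbb Z$.

\begin{theorem}\label{thm:noise}
Let $\varepsilon$ be a random element of $\T$ such that $\kappa_n=|\E e^{2\pi in\varepsilon}|$ is positive and nonincreasing for $n\ge0$. Consider the models on $\R\times\R\times\R\times\T$ that have observation $(s^1,s^2,s^3,s^4+\varepsilon)$ and satisfy N1, N2, B2 and B3. The following are equivalent.
\begin{enumerate}
\item In every such model, the four blocks are identifiable among models with the same block dimensions that satisfy N1 and N2.
\item There are $C,k>0$ with $\kappa_n\ge C^{-1}n^{-k}$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

The proofs use the invariance of density ratios, familiar from nonlinear ICA \cite{tcl}. The noisy case also uses the three-measurement viewpoint of Hu and Schennach \cite{hs}. All proofs are in Appendix~\ref{app}.

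\section{World Models with Instantaneous Latent Effects}\label{sec:inst}

When frames are far apart in time, one block may affect another within a step. Let $G$ be a directed acyclic graph on $\{1,2,3,4\}$ with no edge from $\{3,4\}$ to $\{1,2\}$; such an edge would make its source relevant to the reward. There are $3\cdot3\cdot2^4=144$ such graphs. We now let each factor $p_i$ in \eqref{eq:model} depend also on $x^{\pa(i)}$, and we write $\fa(i)=\{i\}\cup\pa(i)$. The ratios of block $i$ become functions on $S^{\fa(i)}$. Define
\[
D(i)=\bigcap_{k:\ i\in\fa(k)}\fa(k).
\]
Thus $D(i)$ consists of $i$ and those parents of $i$ that are parents of every child of $i$.

We group the blocks into the pairs $(c,u)=(1,2)$ and $(3,4)$. The \emph{base} $z$ of a pair is empty for the first pair and is $x^r$ for the second.

\begin{theorem}\label{thm:inst}
Consider models with arbitrary graphs as above and arbitrary positive block dimensions that satisfy B2 and the following assumptions.
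\begin{itemize}
\item[C1.] The action ratios of each block $c$ are light on $S^{\fa(c)}$. The state ratios of each block $u$ are light on $S^{\fa(u)}$.
\item[C2.] Let $(c,u)$ be a pair with an edge $u\to c$, fix its base $z$, and let $\phi(x^c,x^u)$ be bounded and continuous. If $\E[\phi\mid z,s,a]$ is free of $a$ for every $s$, then $\phi$ depends only on $x^u$.
\end{itemize}
Let $M$ be such a model satisfying B1. Then every competitor in this class has the same graph and block dimensions as $M$. Among these competitors, $s^J$ is identifiable if and only if $D(i)\subseteq J$ for every $i\in J$.
\end{theorem}

Assumption C1 rules out edges that can be erased by passing to residuals. Assumption C2 matters only when an uncontrollable block drives the controllable block of its own pair. Both can be satisfied for every graph (Section~\ref{sec:ex}).

The variable $s^r$, which is the input of the policy, is identifiable for every graph. A block without parents is identifiable even when $G$ is complete. For the chain $1\to2\to3\to4$, the first three blocks are identifiable. All four are identifiable only when $G$ has no edge, because any other graph has a sink with a parent.

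\section{Examples}\label{sec:ex}

In this section $S^i=\R^{d_i}$ and $\xi$ is standard Gaussian noise. Competitors are still nonparametric.

\paragraph{Additive Gaussian dynamics.} Let $x=m(s,a)+\xi$, where the continuous drift $m$ has the dependence pattern of \eqref{eq:model}. Put
\[
V_c=\mathrm{span}\{m_c(s,a)-m_c(s,a')\},\qquad V_u=\mathrm{span}\{m_u(s)-m_u(s')\}.
\]
For this class, B3 is necessary as well.

\begin{corollary}\label{cor}
Assume case (I) and B2. All four blocks are identifiable among competitors with $\hat d_r\le d_r$ and $\hat d_a\le d_a$ if and only if
\[
\dim V_1=d_1,\qquad \dim V_2\ge d_2-1,\qquad \dim V_3=d_3,\qquad \dim V_4\ge d_4-1.
\]
\end{corollary}

\paragraph{Noisy frames.} Suppose that each $m(\cdot,a)$ is a homeomorphism, that $s_0$ has full support, that $a_0$ is fixed, and that the channel is as in Proposition~\ref{prop:channels}(a). Then case (N) holds.

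\paragraph{Instantaneous effects.} For any graph $G$ of Section~\ref{sec:inst}, let
\[
x^i=s^i+a^i+W_i(s^1)\,x^{\pa(i)}+\xi^i .
\]
Here $a^1\in\R^{d_1}$ and $a^3\in\R^{d_3}$ are free, and $a^2=a^4=0$. Suppose that each $W_i$ is continuous and that its differences $W_i(y)-W_i(y')$ have no common nonzero null vector. Then C1 and C2 hold. Any reward kernel that is injective in $s^r$ gives B2.

These claims are checked in Appendix~\ref{app:ex}.

\section{Related Work}

\paragraph{Factorized states in RL.} Task informed abstractions \cite{tia} and Denoised MDPs \cite{denoised} split the state by reward relevance, and the latter also by controllability. Huang et al.\ \cite{asr} prove identifiability in the linear Gaussian case. The model \eqref{eq:model} and the four-block question are due to Liu et al.\ \cite{ifactor}. Cao et al.\ \cite{cao} separate state from noise under a no-redundancy condition that plays the role of B2. They do not divide the state further, and they pass to beliefs when observations are not invertible. Zhang et al.\ \cite{controlled} identify linear controlled dynamics up to an orthogonal map. Action ratios are closely related to inverse dynamics models \cite{lamb}.

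\paragraph{Identifiability of latent variables.} Existing sufficient conditions mostly ask for linear independence or spanning of derivatives, often together with sparsity \cite{tdrl,lachapelle,kong,roles}. Measure-preserving maps as an obstruction go back to Hyv\"arinen and Pajunen \cite{hp}, and Xi and Bloem-Reddy \cite{xi} describe indeterminacy through such maps in general. Theorem~\ref{thm:main} determines which maps occur for the four blocks when the latent laws are themselves unknown.

\paragraph{Noisy observations.} H\"alv\"a et al.\ \cite{snica} allow unknown additive noise, whereas our competitors may have non-additive channels. Fu et al.\ \cite{tcwm} state that a world model's state is identified under injectivity, distinctness and differentiability assumptions, using an operator diagonalization in the style of \cite{hs}. In the chains built for Theorem~\ref{thm:noise}, the transitions, their adjoints and the channels are all injective. So injectivity and distinctness cannot stand in for N3. The unbiased estimators in Proposition~\ref{prop:channels} resemble bridge functions \cite{miao}. The distinction between polynomial and faster Fourier decay is classical for deconvolution rates \cite{fan}.

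\paragraph{Instantaneous relations.} The sets $D(i)$ are the block form of the surrounded-node ambiguity of Var\i c\i\ et al.\ \cite{varici} and Jin and Syrgkanis \cite{jin}; see also Ng et al.\ \cite{ng}. Those works treat scalar variables under interventions or structural restrictions on the mechanisms. Temporal results use sparsity or auxiliary variables \cite{idol,yamada}. In Theorem~\ref{thm:inst}, the reward and the action supply the causal order, the blocks have any dimension, and the graph need not be sparse.

\section{Conclusion}

For world models without redundant reward-relevant or controllable directions, we have shown that continuous symmetry of an uncontrollable block is the only obstacle to identifying the four categories. We extended identification to unknown noisy channels and found exactly what survives under instantaneous effects. The results have three limitations. They concern population laws and give no sample sizes. Transition densities must be positive, which excludes deterministic coordinates. Sensors that discard a coordinate altogether are not covered.

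\appendix
\section{Theoretical Proofs}\label{app}

\subsection{Two lemmas}

Let $h:X\times Y\to\hat X\times\hat Y$ be a homeomorphism between products of connected manifolds, and put $(\hat x,\hat y)=h(x,y)$. Any factor may be a point. We write $x\leftrightarrow\hat x$ if each of $x,\hat x$ is a function of the other. Both functions are then continuous, as one sees by fixing the other coordinate, so they are homeomorphisms.

\begin{lemma}\label{lem:fibre}
Suppose that every member of a light family of functions of $x$ is also a function of $\hat x$. Then $x$ is a function of $\hat x$, and $\dim\hat X\ge\dim X$. If the dimensions are equal, then $x\leftrightarrow\hat x$.
\end{lemma}
\begin{proof}
The family is constant on the path-connected set $h^{-1}(\{\hat x\}\times\hat Y)$. By lightness, so is $x$. Write $x=k(\hat x)$. Then $h$ maps $\{x\}\times Y$ homeomorphically onto $k^{-1}(x)\times\hat Y$. Hence $\hat Y$ embeds in $Y$, and $\dim\hat Y\le\dim Y$ by invariance of domain. The total dimensions agree, so $\dim\hat X\ge\dim X$.

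The set $k^{-1}(x)$ is path-connected, being a continuous image of $Y$. If it is not a point, it contains an arc. Then $(0,1)\times\hat Y$ embeds in $Y$, and the inequality is strict.
\end{proof}

\begin{lemma}\label{lem:transport}
Suppose that $h(x,y)=(k(x),h_x(y))$ with $k$ a homeomorphism. Suppose that $h$ carries $\pi(dx)q(y\mid x)dy$ to $\hat\pi(d\hat x)\hat q(\hat y\mid\hat x)d\hat y$, where $\pi$ has full support and $q,\hat q$ are positive continuous conditional densities. Then $h_x$ carries $q(\cdot\mid x)$ to $\hat q(\cdot\mid k(x))$ for every $x$. If $q',\hat q'$ come from a second such pair of laws, then $q/q'=(\hat q/\hat q')\circ h$ everywhere.
\end{lemma}
\begin{proof}
For bounded continuous $\chi$, the integrals $\int\chi(h_x(y))q(y\mid x)dy$ and $\int\chi(\hat y)\hat q(\hat y\mid k(x))d\hat y$ agree for $\pi$-almost every $x$. They are continuous in $x$ by Scheff\'e's lemma and dominated convergence, so they agree for all $x$. The bijection $h_x$ preserves Radon--Nikodym derivatives. This gives the ratio identity for almost every $y$, and continuity gives it for all $y$.
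\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}
Let $(\tau_\lambda)$ be a continuous family in $\Gamma_u$ with $\tau_0=\mathrm{id}$. By Lemma~\ref{lem:transport} with $X$ a point, every state ratio is constant along each path $\lambda\mapsto\tau_\lambda(y)$. If the ratios are light, these paths are constant.

If $S^u=\R$ and $y>y'$, then $\tau_\lambda(y)-\tau_\lambda(y')$ never vanishes, so it stays positive. Thus $\tau_\lambda$ is increasing. An increasing homeomorphism that preserves a law with a strictly increasing distribution function is the identity. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}
We use Whitney's dimension count. Let $X$ be a $d$-manifold, let $F:X\to\R^{2d+1}$ be $C^1$, and let $\Phi:X\to\R^N$ be bounded, smooth and injective. Consider the triples $(x,y,\Theta)$ with $x\ne y$ and
\[
F(x)-F(y)+\Theta\big(\Phi(x)-\Phi(y)\big)=0 .
\]
The left side has surjective derivative in the matrix $\Theta$. So these triples form a $C^1$ manifold whose dimension is one less than that of the space of matrices. Its projection to that space is null. Hence $F+\Theta\Phi$ is injective for almost every $\Theta$.

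For block $c$, choose actions $a\ne a'$ and distinct points $y_1,\dots,y_{2d_c+1}$ of $S^r$. Choose a bounded continuous $\beta$ with $\beta(y_k,a)=e_k$, the $k$th unit vector, and $\beta(y_k,a')=0$. Multiply $p_c$ by $\exp(\beta^\top\Theta\Phi(x^c))$ and renormalize. Up to constants, the log action ratios at $2d_c+1$ states with $s^r=y_k$ now have the form $F+\Theta\Phi$.

For block $u$, do the same with $\beta(y_k)=e_k$ and $\beta(y_0)=0$ at one further point $y_0$. For the reward, multiply $\rho(r\mid s^r)$ by $\exp(\beta(r)^\top\Theta\Phi(s^r))$ and renormalize, where $\beta(k)=e_k$ for $1\le k\le 2d_r+1$ and $\beta(0)=0$. Apply the count to the functions $\log[\rho(k\mid s^r)/\rho(0\mid s^r)]$. It shows that the reward law separates the points of $S^r$. The five matrices together form the parameter. \qed

\subsection{Proof of Proposition~\ref{prop:false}}
Take Euclidean blocks of dimensions $1,1,1,2$. Put $z=(\sinh s^1,\sinh s^2)^\top$, and let $\theta(s)$ be the hyperbolic tangent of the sum of the five coordinates. With independent standard Gaussian noises, define the next state and the reward by
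\[
z'=Az+(a,0)^\top+\xi^r,\qquad x^3=a+\theta(s)+\xi^3,\qquad x^4=\sqrt{2+\theta(s)}\,\xi^4,\qquad r=z^1+z^2,
\]
where $A=\frac14\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Under independent standard Gaussian actions and discount $\gamma\in(0,1)$,
\[
R_t=\alpha\sinh s^1_t+\beta\sinh s^2_t+\eta_t .
\]
Here $(\alpha,\beta)=(1,1)(I-\gamma A)^{-1}$ has positive entries, and $\eta_t$ is Gaussian and independent of $s_t$.

Let $f_1(s)=s+\frac1{10}e^{-|s|^2}(1,\dots,1)^\top$. The second term has Lipschitz constant below $1$, so A1 holds. Row $i$ of $J_{f_1}$ is $e_i-\frac15e^{-|s|^2}s$, and its values span $\R^5$. The return row has nonzero entries $(\alpha\cosh s^1,\beta\cosh s^2,1)$, whose values span $\R^3$. This is the first part of A2.

Let $h$ rotate $s^4$ through the angle $s^1$ and fix the other blocks. It preserves every transition law. So $\hat s=h(s)$ follows an equivalent model of the form \eqref{eq:model}, with $\hat f_2=f_2$ and $\hat f_1=f_1\circ h^{-1}$.

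Entry $(i,j)$ of $J_{\hat f_1}$ is $[J_{h^{-1}}]_{ij}-\frac15e^{-|\hat s|^2}\hat s_j$. Only the second term depends on $\hat s^3$, so no entry vanishes identically. A matrix with the support of the Jacobian of $(s,\eta)\mapsto(h(s),\eta)$ does not mix $s$ with $\eta$, and its rows for $s^1,s^2,\eta$ have only diagonal entries. Hence the second part of A2 holds for all rows. But $\hat s^4$ is not a function of $s^4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The argument has five steps.
\begin{itemize}
\item Steps 1 and 2 construct the matching in cases (I) and (N). They do not use the product form of \eqref{eq:model}.
\item Step 3 identifies $s^r$, $s^1$ and $s^3$.
\item Step 4 derives the form \eqref{eq:twist}.
\item Step 5 proves the converse and the rigidity criterion.
\end{itemize}

\paragraph{Step 1: the matching in case (I).}
The only candidate is $h=\hat f_1^{-1}\circ f_1$. The processes $(h(s_t),r_t)$ under $M$ and $(\hat s_t,r_t)$ under $\hat M$ have the same law for every action sequence. Thus the initial laws correspond, and the kernel identities hold for almost every value of $s_1$. The law of $s_1$ has full support and the kernels are weakly continuous, so the identities hold everywhere.

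\paragraph{Step 2: the matching in case (N).}
Fix $a_1=a$. Given $s_1$, the variables $(o_0,a_0)$, $o_1$ and $o_2$ are independent. Computing $\E[w(o_0,a_0)v(o_2)\mid o_1]$ in both models gives
\[
\E[(b_wg_{a,v})(s_1)\mid o_1]=\hat\E[(\hat b_w\hat g_{a,v})(\hat s_1)\mid o_1].
\]
Let $\phi$ be a finite linear combination of products $b_wg_{a,v}$, and let $\hat\phi\in C_0(\hat S)$ be the same combination with hats. By N3, $|\int\phi\psi\,d\nu|\le C_\psi\|\hat\phi\|_\infty$. So $\hat\phi\mapsto\int\phi\psi\,d\nu$ is a well-defined bounded functional. The Hahn--Banach and Riesz theorems give a finite signed measure $\lambda_\psi$ on $\hat S$ with
\begin{equation}\label{eq:transfer}
\int b_w\,g_{a,v}\,\psi\,d\nu=\int\hat b_w\,\hat g_{a,v}\,d\lambda_\psi\qquad\text{for all }w,a,v .
\end{equation}
The case $w=1$ determines $\lambda_\psi$, by N1 for $\hat M$.

By N2, $b_w\psi$ is again in $C_c^\infty(S)$. By \eqref{eq:transfer}, the measures $\lambda_{b_w\psi}$ and $\hat b_w\lambda_\psi$ agree on every $\hat g_{a,v}$, so they are equal. By induction, \eqref{eq:transfer} remains true when $b_w$ and $\hat b_w$ are replaced by corresponding finite products of backward predictions.

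By N2 and the Lindel\"of property, there are countably many $w_k$ with $|w_k|\le1$ such that $b=(b_{w_k})_k$ and $\hat b=(\hat b_{w_k})_k$ are both injective. These maps into $[-1,1]^{\mathbb N}$ are continuous and have $\sigma$-compact domains. So they have Borel images and Borel inverses. Polynomials are dense in the continuous functions on the cube, and therefore
\[
b_*(g_{a,v}\psi\nu)=\hat b_*(\hat g_{a,v}\lambda_\psi).
\]
Letting $v\uparrow1$ gives $b_*(\psi\nu)=\hat b_*\lambda_\psi$. Use countably many $\psi\ge0$ whose positivity sets cover $S$. The last identity shows that $h_0=\hat b^{-1}\circ b$ is defined $\nu$-almost everywhere. The two identities together give
\[
b_*(g_{a,v}\psi\nu)=b_*\big((\hat g_{a,v}\circ h_0)\psi\nu\big).
\]
Hence $g_{a,v}=\hat g_{a,v}\circ h_0$ holds $\nu$-almost everywhere.

Choose countably many pairs $(a,v)$ whose forward predictions have dense span in both $C_0(S)$ and $C_0(\hat S)$. Collect them into maps $g$ and $\hat g$ into $\R^{\mathbb N}$. Each extends to an embedding of the one-point compactification, with $\infty\mapsto0$. We have shown that $g(s)\in\hat g(\hat S)$ for a dense set of $s$. The set $\hat g(\hat S)\cup\{0\}$ is compact and $g$ never vanishes, so this holds for all $s$. Thus $h=\hat g^{-1}\circ g$ is a closed embedding of $S$ in $\hat S$. Any matching must equal it.

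Let $U$ be a bounded function of the observations and rewards up to time $t$. Computing $\E[Uv(o_{t+1})]$ with $a_t=a$ in both models, and using the dense span of the coordinates of $\hat g$, we obtain
\begin{equation}\label{eq:joint}
\E[U\chi(h(s_t))]=\hat\E[U\chi(\hat s_t)]\qquad\text{for all bounded Borel }\chi .
\end{equation}
With $U=1$, the initial laws correspond and $h_*\mu=\hat\mu$. Since $\hat\mu$ has full support and $h(S)$ is closed, $h$ is onto. With $t=1$, the observation and reward kernels correspond almost everywhere, and hence everywhere.

Finally, let $\chi$ be bounded and continuous, and put $\phi=P_a(\chi\circ h)-(\hat P_a\chi)\circ h$. Apply \eqref{eq:joint} with $U=U(o_1)$, first to $\chi$ at $t=2$ with $a_1=a$, and then to $\hat P_a\chi$ at $t=1$. This gives $\E[\phi(s_1)\mid o_1]=0$. By N3 and continuity, $\phi=0$. So $h$ is a matching.

\paragraph{Step 3: the blocks $s^r$, $s^1$ and $s^3$.}
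Composition with $h$ maps the generators of the reward predictions of $\hat M$ to those of $M$, and it commutes with the transition operators. So every reward prediction of $M$ is a function of $\hat s^r$. By B2 and Lemma~\ref{lem:fibre}, $\hat d_r\ge d_r$, and $s^r\leftrightarrow\hat s^r$ in case of equality.

Assume equality. Apply Lemma~\ref{lem:transport} to the transition laws at $(s,a)$ and $(s,a')$. Do this first for the marginal of $x^r$, and then for the conditional law of $(x^3,x^4)$ given $x^r$. The factors $p_2$ and $p_4$ cancel, so
\[
\frac{p_c(x^c\mid s,a)}{p_c(x^c\mid s,a')}=\frac{\hat p_c(\hat x^c\mid h(s),a)}{\hat p_c(\hat x^c\mid h(s),a')},\qquad c=1,3,
\]
where $\hat x=h(x)$. By B3 and Lemma~\ref{lem:fibre}, $\hat d_c\ge d_c$. This proves part 1. For a minimal competitor both inequalities are equalities, so $s^1\leftrightarrow\hat s^1$ and $s^3\leftrightarrow\hat s^3$.

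\paragraph{Step 4: the remaining blocks.}
For a minimal competitor, the map induced on $S^r$ has the form $(x^1,x^2)\mapsto(h_1(x^1),k_{x^1}(x^2))$. By Lemma~\ref{lem:transport}, every $k_{x^1}$ carries $p_2(\cdot\mid s)$ to $\hat p_2(\cdot\mid h(s))$, for all $s$. Let $h_2$ be one of the maps $k_{x^1}$. Then $\tau_{x^1}=h_2^{-1}\circ k_{x^1}$ is a continuous family in $\Gamma_2$.

We also have $x^{\{1,2,3\}}\leftrightarrow\hat x^{\{1,2,3\}}$. The same argument, conditioning on these three blocks, gives $h_4$ and $\sigma$. So $h$ is a map \eqref{eq:twist} followed by blockwise homeomorphisms.

\paragraph{Step 5: the converse and rigidity.}
Let $h$ be any map \eqref{eq:twist}. It is a continuous bijection of $S$, so it is a homeomorphism by invariance of domain. Conditioning successively on the earlier blocks shows that it preserves every law $p(\cdot\mid s,a)$. Define
\[
\hat p_i(\cdot\mid\hat s,a)=p_i(\cdot\mid h^{-1}(\hat s),a),
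\]
and transport the initial law, the observation and the reward by $h$. Since $s^r$ is a function of $\hat s^r$, this is a model of the form \eqref{eq:model}. In case (I) it is a minimal competitor with matching $h$.

In case (N), extend $\tau\in\Gamma_u$ by the identity on the other blocks. Then $(o_0,a_0,\tau(s_1))$ has the law of $(o_0,a_0,s_1)$. So $b_w\circ\tau=b_w$ for all $w$, and N2 gives $\tau=\mathrm{id}$. Thus both blocks are rigid and the only map \eqref{eq:twist} is the identity. This completes part 2.

If block $u$ is rigid, then its family in \eqref{eq:twist} is constant along every path of parameters. The parameter space is path-connected, so $s^u$ is identifiable. If the block is not rigid, take a nonconstant family $(\tau_\lambda)$ and a continuous surjection $\lambda:S^1\to[0,1]$. Then $\hat s^u=\tau_{\lambda(s^1)}(s^u)$ is not a function of $s^u$. The matching is unique, so $s^u$ is not identifiable. \qed

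\subsection{Proof of Proposition~\ref{prop:channels}}
If $\tilde\psi$ exists, then $\int\phi\psi\,d\mu=\E\big[\E[\phi(s_1)\mid o_1]\,\tilde\psi(o_1)\big]$. So N3 holds with $\nu=\mu$.

(a) Write $\psi=\Psi\circ f_1$ with $\Psi\in C_c^\infty(\R^D)$. Then $\Psi(y)=\int e^{i\langle\omega,y\rangle}F(\omega)\,d\omega$ with $F$ rapidly decreasing. The function
\[
\tilde\psi(o)=\int\frac{e^{i\langle\omega,o\rangle}F(\omega)}{\E e^{i\langle\omega,\varepsilon_t\rangle}}\,d\omega
\]
is bounded, and it is unbiased by Fubini's theorem.

(b) Let $\delta$ be the decoder, and put $H\psi(s)=\E[\psi(\delta(o_t))\mid s_t=s]$. On bounded Borel functions, $\|H-I\|\le2(1-\pi)<1$. Take $\tilde\psi=(H^{-1}\psi)\circ\delta$.

(c) Let $\varsigma^2$ be the noise variance. The posterior at $o$ is proportional to $\exp(\langle o,f_1(s)\rangle/\varsigma^2)\mu(ds)$. It is continuous in $o$, and $o_1$ has full support. At $o=\lambda f_1(s_*)$ it tends to the point mass at $s_*$ as $\lambda\to\infty$, because $s_*$ is the unique maximizer of $\langle f_1(s_*),f_1(s)\rangle$. So $\|\phi\|_\infty\le\|\E[\phi(s_1)\mid o_1]\|_{L^\infty}$, which gives N3. \qed

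\subsection{Proof of Theorem~\ref{thm:noise}}
If statement 2 holds, divide the Fourier coefficients of $\psi$ in its last variable by $\E e^{2\pi in\varepsilon}$. This gives a bounded unbiased estimator, so N3 holds and Theorem~\ref{thm:main} gives statement 1.

Now suppose that statement 2 fails, so that $\liminf_NN^k\kappa_N=0$ for every $k$. We build two equivalent chains for the fourth block, in four steps.
\begin{itemize}
\item Step 1 describes equivalent chains of finite rank.
\item Step 2 shows how to enlarge them.
\item Step 3 passes to a limit whose operators have dense range.
\item Step 4 adds the other three blocks.
\end{itemize}

\paragraph{Step 1: finite systems.}
Here ``polynomial'' means real trigonometric polynomial, and integrals are over $\T$. Let $K$ be convolution with the law of $\varepsilon$. It is a bijection of the polynomials. For a kernel $q(o,x)$, put $\hat K\phi(o)=\int q(o,x)\phi(x)\,dx$.

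A \emph{system} consists of a polynomial $q$ with $\int q(o,x)\,do=1$ and two finite lists of pairs of polynomials, $(y_j,\hat y_j)$ and $(z_l,\hat z_l)$. The pairs with index $0$ are $(1,1)$, and all other listed functions have mean zero. We require:
\begin{itemize}
\item[(i)] $K(y_jz_l)=\hat K(\hat y_j\hat z_l)$ for all $j,l$;
\item[(ii)] the products $y_jz_l$ are linearly independent, and so are the products $\hat y_j\hat z_l$.
\end{itemize}
When the lists have equal length, put
\[
p(x'\mid x)=\sum_jz_j(x)y_j(x'),\qquad \hat p(x'\mid x)=\sum_j\hat z_j(x)\hat y_j(x').
\]
If $p,\hat p,q$ are positive, we get two chains with uniform stationary law, observed through $K$ and $\hat K$. For the first, started at stationarity,
\[
\E\prod_{t=0}^Tw_t(o_t)=\sum_{j_1,\dots,j_T}\ \prod_{t=0}^T\int w_t\,K(y_{j_t}z_{j_{t+1}}),\qquad j_0=j_{T+1}=0 .
\]
The same formula holds with hats. By (i), the two chains have the same observed law.

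\paragraph{Step 2: extension.}
Fix a system, an integer $k$ and a polynomial $\theta$ of mean zero. We claim that a pair $(y,\hat y)$ can be appended to the first list, with a chosen one of its two components arbitrarily close to $\theta$ in the uniform norm. The old functions and $q$ change arbitrarily little in $C^k$. By symmetry, the same then holds for the second list.

Call $\zeta=\sqrt2\cos(2\pi Lx)$ \emph{fresh} if $L$ exceeds three times the degree of every polynomial introduced so far. The functions $\zeta z_l$ are then independent, and they share no frequency with any product of two earlier functions. So adding a nonzero multiple of a fresh cosine to $y$ secures the first half of (ii). The same applies to $\hat y$ and the second half.

\emph{Making $y$ close to $\theta$.} Let $y$ be $\theta$ plus a small multiple of a fresh cosine. Choose a polynomial $\hat y_*$ with $\int\hat y_*\hat z_l=\int yz_l$ for all $l$. Then the functions $\Delta_l=K(yz_l)-\hat K(\hat y_*\hat z_l)$ have mean zero. Take a new fresh $\zeta$, and let $(\xi_l)$ be the basis dual to $(\zeta\hat z_l)$ in its span. Put $\hat y=\hat y_*+\Lambda\zeta$, and add $\Lambda^{-1}\sum_l\Delta_l(o)\xi_l(x)$ to $q$. By freshness, the old equations (i) are unchanged and the new ones hold. The change in $q$ is small for large $\Lambda$.

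\emph{Making $\hat y$ close to $\theta$.} Let $\hat y$ be $\theta$ plus a small multiple of a fresh cosine. Fix the basis $(\xi_{jl})$ dual to all the hatted products, old and new, in their span. Put $\phi_l=K^{-1}\hat K(\hat y\hat z_l)$, and note that $\phi_0$ has mean zero. For a large integer $N$, let $\delta=N^{-k-1}$ and $\zeta_l=\sqrt2\cos(4\pi lNx)$. Set $z_0'=1$ and
\[
z_l'=z_l+\delta\zeta_l\quad(l\ge1),\qquad y=\phi_0+\delta^{-1}\sum_{l\ge1}(\phi_l-\phi_0z_l)\zeta_l .
\]
Then $\|z_l'-z_l\|_{C^k}=O(1/N)$.

The product $\zeta_l\zeta_{l'}$ equals $\mathbf 1\{l=l'\}$ plus terms of frequency at least $2N$. Expanding, we find that $yz_l'-\phi_l$ and $y_jz_l'-y_jz_l$ are sums of boundedly many exponentials. Their frequencies have modulus between $N$ and $O(N)$, and their coefficients are $O(N^{k+1})$. Consider the defects
\[
\Delta_{jl}=K(y_jz_l')-\hat K(\hat y_j\hat z_l),
\]
where $j$ now includes the new pair. They have mean zero and $C^k$ norm $O(N^{2k+1}\kappa_N)$, by monotonicity of $\kappa$. This tends to zero along a subsequence.

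Fix a large $N$ in that subsequence. The old products remain independent, since their low-frequency parts are unchanged. Add a tiny multiple of a fresh cosine to $y$. This secures (ii), and the defects remain small and of mean zero. Adding $\sum_{j,l}\Delta_{jl}(o)\xi_{jl}(x)$ to $q$ now gives (i). The claim follows.

\paragraph{Step 3: a limit with dense ranges.}
Let $\mathcal Z_0$ be the set of triples $(p,\hat p,q)$ that come from systems with lists of equal length and satisfy $p,\hat p>1/2$ and $\|q-1\|_\infty<\kappa_1/2$. It contains $(1,1,1)$. Its closure $\mathcal Z$ in $C^\infty$ is a complete metric space. By continuity, every member of $\mathcal Z$ defines two chains with the same observed law.

Let $P,\hat P$ be the transition operators on $C(\T)$, and let a star denote the transposed kernel. Let $H$ be one of $P,P^*,\hat P,\hat P^*,\hat K^*$. For a polynomial $\theta$ and $\epsilon>0$, the condition
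\[
\mathrm{dist}(\theta,\mathrm{range}\,H)<\epsilon
\]
defines an open subset of $\mathcal Z$. We show that it is dense by perturbing members of $\mathcal Z_0$.

By (ii), the ranges of the first four operators are the spans of the $z_j$, the $y_j$, the $\hat z_j$ and the $\hat y_j$, respectively. Use Step 2 to append a function close to $\theta-\int\theta$ in the required place, and again to append some pair to the other list. Then multiply one of the two new pairs by a tiny nonzero constant. This preserves (i), (ii) and the spans, and it makes the change in $p$ and $\hat p$ small.

For $H=\hat K^*$, use (ii) to choose a polynomial $w$ with $\int w\,K(y_jz_l)=\int\theta\,\hat y_j\hat z_l$ for all $j,l$. By (i), $e=\theta-\hat K^*w$ is orthogonal to all hatted products. Add $\delta\zeta(o)e(x)$ to $q$, with $\zeta$ fresh and $\delta>0$ small. This preserves (i), and the new $\hat K^*$ maps $w+\zeta/\delta$ to $\theta$.

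Let $\theta$ and $\epsilon$ run through countable dense sets. By Baire's theorem, some triple in $\mathcal Z$ has all five ranges dense. The range of $K^*$ is dense as well. The forward and backward predictions of the first chain include the ranges of $PK^*$ and $P^*K^*$, which are therefore dense. The same holds with hats. The transition kernels are smooth, so both chains satisfy N1 and N2.

\paragraph{Step 4: the full models.}
Use these stationary chains as block 4. In both models, add independent and directly observed blocks
\[
x^1=s^1+a+\xi^1,\qquad x^2=s^2/2+\xi^2,\qquad x^3=s^3+a+\xi^3,
\]
with standard Gaussian noises and initial values, $a\in\{0,1\}$ and $r=s^1+s^2$. These blocks satisfy N1 and N2 by the computation in Appendix~\ref{app:ex}. Product test functions then give the density in N1 and the separation in N2 for the full models. Vanishing at infinity and smoothness follow from the Gaussian and smooth kernels.

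The laws of the present and the next reward determine $s^1+s^2$ and $s^1+s^2/2$, so B2 holds. The log action ratios are nonconstant affine functions, so B3 holds.

The first Fourier coefficient of the last observed coordinate has modulus $\kappa_1$ at every state of $M$. Its modulus is at most $\kappa_1/2$ at every state of $\hat M$. So there is no matching, and statement 1 fails. \qed

\subsection{Proof of Theorem~\ref{thm:inst}}
Steps 1 and 2 of the proof of Theorem~\ref{thm:main} give a unique matching $h$. Both models satisfy B2, so Lemma~\ref{lem:fibre}, applied in both directions, gives $x^r\leftrightarrow\hat x^r$. Three steps remain.
\begin{itemize}
\item Step 1 recovers a common causal order.
\item Step 2 recovers the graph and proves sufficiency.
\item Step 3 proves necessity.
\end{itemize}

\paragraph{Step 1: the order.}
Fix a pair $(c,u)$ and a value $z$ of its base. The matching induces a homeomorphism $h_z:S^c\times S^u\to\hat S^c\times\hat S^u$. By Lemma~\ref{lem:transport}, it carries the conditional law $p_cp_u$ to $\hat p_c\hat p_u$. Comparing two actions at the same $s$ shows that the action ratios of block $c$ correspond under $h_z$.

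If $u\to c$, these ratios are light on $S^c\times S^u$, by C1. Otherwise they are constant along $S^u$, so they are not light. Homeomorphisms preserve lightness. Hence $u\to c$ is an edge of $G$ if and only if it is an edge of $\hat G$.

If the edge is absent, the ratios at the fixed base are light functions of $x^c$, and also light functions of $\hat x^c$. By Lemma~\ref{lem:fibre}, $x^c$ and $\hat x^c$ determine each other given $z$.

If the edge is present, the conditional law of $\hat x^u$ given the base is $\hat p_u$, which is free of the action. Apply C2 to $\chi(\hat x^u)$ for every bounded continuous $\chi$. This shows that $\hat x^u$ is a function of $x^u$ given $z$. The converse follows by symmetry.

Order the blocks by putting the first pair before the second. Within a pair, put $u$ first if $u\to c$, and $c$ first otherwise. This is a topological order of both graphs, and $x^I\leftrightarrow\hat x^I$ for each of its initial segments $I$. In particular $\hat d_i=d_i$ for all $i$.

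\paragraph{Step 2: the graph and sufficiency.}
The conditional density of block $i$ given the earlier blocks is $p_i$. By Lemma~\ref{lem:transport}, the ratios of $p_i$ and $\hat p_i$ correspond under $h$. By C1 and Lemma~\ref{lem:fibre}, applied in both directions,
\[
x^{\fa(i)}\leftrightarrow\hat x^{\widehat{\fa}(i)}\qquad\text{for every }i .
\]
In the order of Step 1, $j\in\fa(i)$ holds exactly when $x^{\le j}$ is a function of $(x^{<j},x^{\fa(i)})$. This statement is the same for the two models. So $\hat G=G$.

The sets $J$ with $x^J\leftrightarrow\hat x^J$ are closed under unions. They are also closed under intersections: on a product space, a function of $x^J$ that is also a function of $x^{J'}$ is a function of $x^{J\cap J'}$. So they include each $D(i)$ and every union of such sets. This proves sufficiency.

\paragraph{Step 3: necessity.}
Suppose that $i\in J$ and $j\in D(i)\setminus J$. Let $(\tau_\lambda)$ be the flow of a nonzero compactly supported smooth vector field on $S^i$. Let $\lambda:S^j\to\R$ be smooth and nonconstant. Let $h$ be the diffeomorphism that replaces $x^i$ by $\tau_{\lambda(x^j)}(x^i)$, and transport the whole model by $h$.

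We check that the new model has the form of Section~\ref{sec:inst} with the same graph. The new factor of block $i$ is a pushforward by a map depending on $x^j$, which is allowed because $j\in\pa(i)$. Every child of $i$ has $j$ as a parent, so its old parent values can be computed from its new ones. If $i\in\{1,2\}$, then $j\in\{1,2\}$. So $s^r\leftrightarrow\hat s^r$, and the lagged dependence pattern and the form of the reward are preserved.

The map $h$ induces a homeomorphism of $S^r$, of every $S^{\fa(k)}$, and of $S^I$ for every initial segment $I$. Hence B2, C1 and C2 are preserved. Both cases of B1 are invariant under diffeomorphisms. The new model is therefore a competitor in the class, and $h$ is its unique matching. Since $\hat s^i$ depends on $s^j$, the variable $\hat s^J$ is not a function of $s^J$. \qed

\subsection{Proofs for Section~\ref{sec:ex}}\label{app:ex}

\paragraph{Corollary~\ref{cor}.}
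Suppose that $V_c\ne\R^{d_c}$. Rotate block $c$ so that one coordinate is orthogonal to $V_c$. That coordinate is conditionally independent of the others, and its law is free of the action. Moving it to block $c+1$ gives a competitor with $\hat d_r=d_r$, $\hat d_a=d_a-1$ and $\hat d_c=d_c-1$, possibly zero. So $s^c$ is not identifiable.

Otherwise B3 holds, since up to constants the log action ratios span all linear functions of $x^c$. By Theorem~\ref{thm:main}, it remains to decide rigidity.

Every symmetry of block $u$ preserves the state ratios, and so it preserves the orthogonal projection on $V_u$. If $V_u=\R^{d_u}$, the symmetry is the identity. If $V_u$ has codimension one, the symmetry acts on each perpendicular line and preserves the Gaussian law there, by Lemma~\ref{lem:transport}. The one-dimensional argument of Proposition~\ref{prop:rigid} then gives rigidity. If the codimension is at least two, note that the component of $m_u$ in $V_u^\perp$ is a constant vector. Rotations of $V_u^\perp$ about that vector form a nonconstant family in $\Gamma_u$. \qed

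\paragraph{Noisy frames.}
The function $s\mapsto\E v(f_1(s)+\varepsilon_t)$ is in $C_0$, because $f_1$ is proper. Gaussian convolution and composition with $m(\cdot,a)$ preserve $C_0$. Suppose that a finite signed measure $\lambda$ annihilates every $g_{a,v}$. Then the channel maps the Gaussian convolution of $m(\cdot,a)_*\lambda$ to zero. The unbiased estimators show that this convolution is zero, so $\lambda=0$. This gives N1.

Let $\varphi$ be the standard Gaussian density. Then
\[
b_w(x)=\frac{\E[w\,\varphi(x-m(s_0,a_0))]}{\E[\varphi(x-m(s_0,a_0))]}
\]
is smooth. Suppose that $b_w(x)=b_w(y)$ for all $w=\tilde\psi(o_0)$. Then $\varphi(x-m(s,a_0))/\varphi(y-m(s,a_0))$ is constant in $s$. So $\langle x-y,m(s,a_0)\rangle$ is constant, and $x=y$ because $m(\cdot,a_0)$ is onto. This gives N2. Proposition~\ref{prop:channels}(a) gives N3. \qed

\paragraph{Instantaneous effects.}
Fix $s^1$. Vary $a^i$ if $i\in\{1,3\}$, and vary $s^i$ if $i\in\{2,4\}$. The resulting ratios determine $x^i-W_i(s^1)x^{\pa(i)}$. As $s^1$ varies, these quantities determine $x^{\pa(i)}$ and then $x^i$. This gives C1.

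Let $u\to c$, and fix $s^1$ and the base. Then $(x^c,x^u)$ is Gaussian with a fixed nonsingular covariance. Its mean ranges over the whole space as $(a^c,s^u)$ varies, and $a^c$ shifts only the $c$ component. Under the hypothesis of C2, the Gaussian convolution of $\phi$ is therefore invariant under translations of $x^c$. Gaussian convolution is injective on bounded continuous functions, so $\phi$ is invariant too. This gives C2. \qed

\end{document}
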